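# ATTAINABLE LIMITS FOR A GRADIENT SYSTEM WITH MEMORY TERM AND COERCIVE ANALYTIC POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a coercive real-analytic function $\Phi:\mathbb R^n\to\mathbb R$, we consider the system
$$(S)\qquad \dot x(t)+\frac1{k(t)}\int_{t_0}^t h(s)\,\nabla\Phi(x(s))\,ds=0,\qquad x(t_0)=x_0,$$
and ask which points can be made the limit of the trajectory by choosing the positive continuous weights $h,k$. No monotonicity is imposed on the weights. All such limits lie in the smallest affine subspace $K(x_0)$ through $x_0$ to which $\nabla\Phi$ is tangent. We prove that if $n\le6$, every point of $K(x_0)$ is attained, for every $x_0$. The bound on the dimension is sharp. For a strongly convex polynomial on $\mathbb R^7$ and suitable initial points, $K(x_0)=\mathbb R^7$ while the limits fill exactly a quadratic cone. In dimension eight, confinement to a quadratic cone can occur for almost every initial point.

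## 1. Introduction

Let $\mathbb R^n$ carry its usual scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and let $\Phi:\mathbb R^n\to\mathbb R$ be a smooth potential. The steepest descent equation $\dot x+\nabla\Phi(x)=0$ issues a single curve from a point $x_0$. Cabot [4] replaced the gradient by a weighted sum of its past values, which gives
$$(S)\qquad \dot x(t)+\frac1{k(t)}\int_{t_0}^t h(s)\,\nabla\Phi(x(s))\,ds=0,\qquad x(t_0)=x_0,$$
with continuous weights $h,k:[t_0,+\infty)\to(0,+\infty)$. This family contains the heavy ball and Nesterov equations started at rest. Convergence for prescribed weights is studied in [4, 5] and, for the Nesterov equation, in the recent papers [6, 17].

It is observed in [4, Remark 3.1] that for some weights the trajectory converges to a point which is not critical. We ask which points arise in this way. Let $\mathcal L(x_0)$ be the set of limits of the convergent solutions of $(S)$, as $h$ and $k$ vary. Let $K(x_0)$ be the smallest affine subspace containing $x_0$ to which $\nabla\Phi$ is everywhere tangent. Then
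$$\mathcal L(x_0)\subset K(x_0).\tag{1}$$
For a quadratic potential, $K(x_0)$ is a Krylov space. In general, it is the set available to a method that may move along any linear combination of the gradients it has met. System $(S)$ stores only one such combination, with positive coefficients. Does it lose anything?

For coercive analytic potentials, the answer depends on the dimension. Equality holds in (1) whenever $\dim K(x_0)\le6$ (Theorem 5.1). In dimension seven it can fail, even for a strongly convex polynomial: one can have $K(x_0)=\mathbb R^7$ and
$$\mathcal L(x_0)=\{(u,v)\in\mathbb R^3\times\mathbb R^4:\ |v|^2=2|u|^2\}$$
(Theorem 5.2). Under the assumption of [4] that $hk$ is nondecreasing, trajectories stay in a sublevel set of $\Phi$. In that case we show that the limits still contain an open subset of $K(x_0)$ when $\dim K(x_0)\le 6$ (Corollary 5.1).

Our starting point is to set $p=k\dot x$ and to read $(S)$ as the control system
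$$\dot x=p/k,\qquad \dot p=-h\,\nabla\Phi(x),\qquad (x,p)(t_0)=(x_0,0).\tag{2}$$
It combines the *drifts* $(x,p)\mapsto(x+\tau p,p)$ and the *kicks* $(x,p)\mapsto(x,p-\tau\nabla\Phi(x))$, where $\tau\in\mathbb R$. Alternating them gives a convergent Euler scheme for (2). Hence a closed set invariant under drifts and kicks is invariant under (2), which proves (1).

The closest general result is due to Lewis and Murray [8], who describe by brackets the local accessibility of a mechanical system started at rest. Here we determine when the resulting manifold must be flat, and we reach all of it with positive controls. The Lie algebra generated by the kinetic and potential energies is studied in [11]. Reachable spans of first-order methods are considered in [12], and conservation laws of momentum flows in [10]. The use of recurrence in controllability goes back to Lobry [9]; see [3] for reduced systems. Our analysis along straight lines is inspired by Wilking's work on dual foliations [18].

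## 2. Analysis of a model example

Let $\mathbb H$ denote the quaternions, with units $\mathbf i,\mathbf j,\mathbf k$. For $x=(u,v)\in\operatorname{Im}\mathbb H\times\mathbb H=\mathbb R^7$, set
$$w(x)=\bar v\,u\,v\in\operatorname{Im}\mathbb H=\mathbb R^3,\qquad C=\{|v|^2=2|u|^2\},\qquad C^*=C\setminus\{0\}.$$
In this section $\Phi$ is any smooth function of $|x|^2$ and $w(x)$. For $x\in C^*$, define
$$\Delta_x=\{(u',v')\in\operatorname{Im}\mathbb H\times\mathbb H:\ uv'=u'v\}.$$
This is a three-dimensional vector space containing $x$. Taking norms shows that $\Delta_x\subset C$. For $m\in\operatorname{Im}\mathbb H$ we have
$$\nabla\langle m,w\rangle=(vm\bar v,\,-2uvm).\tag{3}$$
Since $u(-2uvm)=2|u|^2vm$ and $(vm\bar v)v=|v|^2vm$, this vector belongs to $\Delta_x$. Hence $\nabla\Phi(x)\in\Delta_x$ on $C^*$, while $\nabla\Phi(0)=0$.

Writing $p=(u',v')$, consider the closed set
$$Z=\{(x,p):\ uv'=u'v,\ \operatorname{span}(x,p)\subset C\}.$$
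Both conditions are preserved by drifts. The fibre of $Z$ over $x\in C^*$ is $\Delta_x$, so $Z$ is also preserved by kicks. We conclude that
$$x_0\in C\ \Longrightarrow\ \mathcal L(x_0)\subset C.\tag{4}$$

**Remark 2.1.** The field $\Delta$ is classical. After rescaling $v$, the cone $C$ is the null cone of the imaginary split octonions. The field $\Delta$ then corresponds to the $G_2$-invariant distribution of two balls rolling on each other with radii in the ratio $1:3$; see [2].

## 3. The orbit of a state at rest

From now on, $\Phi$ is real-analytic and coercive. The *orbit* of a point under a family of analytic vector fields is the set obtained by composing their flows, with times of either sign. We use two standard facts, for which see also [1, Chapters 5 and 8].

* **Orbit theorem** [13, 15, 16]. The orbits are connected immersed analytic submanifolds. They coincide with the orbits of the Lie algebra generated by the family, and the values of this algebra are their tangent spaces. A smooth map with values in an orbit is smooth as a map into that orbit.
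* **Krener's theorem** [7]. The set reached from a point $z$ with nonnegative times has interior points, relative to the orbit, arbitrarily close to $z$.

Let $T=|p|^2/2$, $X_F=(\partial_pF,-\partial_xF)$ and $\{F,G\}=\langle\partial_xF,\partial_pG\rangle-\langle\partial_pF,\partial_xG\rangle$. Drifts and kicks are the flows of $X_T$ and $X_\Phi$. The Lie algebra $\mathfrak g$ generated by $T$ and $\Phi$ is spanned by homogeneous polynomials in $p$. Let $\mathcal A$ be its part of degree zero. Let $\mathcal G$ be the Lie algebra of vector fields $\xi$ such that $\langle\xi(x),p\rangle\in\mathfrak g$.

For $f,g\in\mathcal A$, the brackets $\{f,T\}$ and $\{g,\{f,T\}\}$ show that
$$\nabla f\in\mathcal G,\qquad f*g:=\langle\nabla f,\nabla g\rangle\in\mathcal A.$$
Since $\{f,\cdot\}=\langle\nabla f,\partial_p\rangle$, Taylor's formula in $p$ gives, for $F\in\mathfrak g$,
$$F(x,p+\nabla f(x))\in\mathfrak g,\qquad F(x,\nabla f(x))\in\mathcal A.\tag{5}$$
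We introduce the vector spaces
$$D_x=\{\nabla f(x):f\in\mathcal A\},\qquad E(x,p)=\sum_{\tau\in\mathbb R}D_{x+\tau p}.$$
By analyticity, the sum may be restricted to any open interval. For points, we write $x\sim x'$ if $f(x)=f(x')$ for all $f\in\mathcal A$. For states $z=(x,p)$, we write $z\approx z'$ if $F(z)=F(z')$ for all $F\in\mathfrak g$.

**Lemma 3.1.**

(a) *The flows of the fields $X_G$, $G\in\mathfrak g$, preserve the relation $\approx$ as long as they are defined.*

(b) *If $x\sim x'$ and $f\in\mathcal A$, then $(x,\nabla f(x))\approx(x',\nabla f(x'))$ and $x+\nabla f(x)\sim x'+\nabla f(x')$. Moreover $|\nabla f(x)|=|\nabla f(x')|$ and $\dim D_x=\dim D_{x'}$.*

(c) *If $z\approx z'$, then $\dim E(z)=\dim E(z')$.*

*Proof.* (a) For $F\in\mathfrak g$, the function $t\mapsto F(e^{tX_G}z)$ is analytic. Its Taylor coefficients at $0$ are elements of $\mathfrak g$ evaluated at $z$.

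(b) Use (5), then (a) with $G=T$. For the last claims, note that the Gram matrices $(f*g)$ agree at $x$ and $x'$.

(c) For $f,g\in\mathcal A$,
$$\{f(x+\tau p),g(x+\sigma p)\}=(\sigma-\tau)\langle\nabla f(x+\tau p),\nabla g(x+\sigma p)\rangle .$$
The Taylor coefficients of the left side in $(\tau,\sigma)$ belong to $\mathfrak g$. Hence the families spanning $E(z)$ and $E(z')$ have the same Gram matrix. □

Fix $x_0$. Let $O$ be the orbit of $(x_0,0)$ under $X_T,X_\Phi$, and let $L$ be the orbit of $x_0$ under $\mathcal G$. Set
$$d=\dim D_{x_0},\qquad D|_L=\{(x,p):x\in L,\ p\in D_x\}.$$
Part (a) of the next statement is essentially the description given in [8].

**Proposition 3.1.**

(a) *$D|_L$ is a subbundle of $TL$ of rank $d$ and an open subset of $O$. For every $(y,q)\in O$ we have $\dim(D_y+\mathbb Rq)\le d$.*

(b) *$E(x,p)\subset T_xL$ for every $(x,p)\in D|_L$.*

(c) *Suppose that, on a nonempty open subset of $D|_L$, the space $E(x,p)$ has constant dimension and does not depend on $p$. Then $E(x,p)=T_xL$ on this subset, and $L$ is open in $K(x_0)$.*

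*Proof.* (a) The flows associated with elements of degree one give $L\times\{0\}\subset O$. Those of degree zero then give $D|_L\subset O$. The fields associated with elements of degree at least two vanish at $p=0$, so $T_{(x,0)}O=T_xL\times D_x$ for $x\in L$. Thus $\dim D_x=d$ on $L$, and $D|_L$ has the dimension of $O$. The last inequality holds on $D|_L$. It expresses the vanishing of analytic minors, so it extends to $O$.

(b) If $q\in D_{x+\tau p}$, then $(0,q)$ is tangent to $O$ at $(x+\tau p,p)$. Drifting back, $(-\tau q,q)$ is tangent to $D|_L$ at $(x,p)$. Hence $q\in T_xL$ when $\tau\neq0$. The case $\tau=0$ is in (a).

(c) On the given open set, $E$ is a smooth map into a Grassmannian. It is annihilated by $X_T$ and $X_\Phi$, hence by their brackets. So it is locally equal to a constant $E_0$. Since $p\in E_0$, the same argument applies to the map $x \bmod E_0$. An open piece of $L$ therefore lies in an affine space $K'$ with direction $E_0$, and (b) gives $T_xL=E_0$.

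By analyticity, $L$ is an open subset of $K'$ and $\nabla\Phi$ is tangent to $K'$. Thus $K(x_0)\subset K'$. Conversely, $O$ projects into $K(x_0)$, so $L\subset K(x_0)$. □

By (a), a drift of small duration keeps a state of $D|_L$ in $D|_L$. We now describe how $D$ turns along such a segment. For $x\in L$, let $V_x=T_xL\cap D_x^\perp$. For $p=\nabla f(x)$ with $f\in\mathcal A$, and $v\in V_x$, write
$$M_pv=\nabla^2f(x)v=S_pv-A_p^*v+B_pv,$$
where the three terms lie in $V_x$, $D_x$ and $(T_xL)^\perp$ respectively. Thus $S_p$ is a symmetric operator on $V_x$, and $A_p$ maps $D_x$ to $V_x$.

**Proposition 3.2.** *Let $(x,p)\in D|_L$ and let $|\tau|$ be small.*

(a) *$M_p$ does not depend on the choice of $f$ and is linear in $p$. We have $A_pq=-A_qp$. This vector is the $V_x$-component of the derivative, in the direction $p$, of any section of $D$ with value $q$ at $x$.*

(b) *$V_{x+\tau p}=(I+\tau M_p)V_x$. The operator $M_p^\tau$ at the point $x+\tau p$ satisfies $M_p^\tau(v+\tau M_pv)=M_pv$.*

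(c) *$D_{x+\tau p}=\{q+\tau(I+\tau S_p)^{-1}A_pq:\ q\in D_x\}$. Consequently*
$$E(x,p)=D_x\oplus W_p,\qquad W_p:=\sum_{j\ge0}S_p^jA_pD_x .$$
*Moreover $B_p=0$ on $W_p$.*

*Proof.* Let $y(s)$ be a curve in $L$ tangent to $V$, with $y(0)=x$ and $y'(0)=v$. Its points are mutually equivalent.

(a) If $\nabla f(x)=0$, then $f*f$ vanishes along the curve, so $\nabla^2f(x)v=0$. This proves the first claim. For $q=\nabla g(x)$, differentiating $f*g$ along the curve gives $\langle M_pv,q\rangle+\langle M_qv,p\rangle=0$. Hence $A_pq=-A_qp$ and $\langle A_pq,v\rangle=\langle\nabla^2g(x)p,v\rangle$. Finally, a section of $D$ vanishing at $x$ has its derivatives at $x$ in $D_x$.

(b) Set $y_\tau=y+\tau\nabla f(y)$. The states $(y_\tau(s),\nabla f(y(s)))$ lie in $D|_L$ for small $s$, and are mutually equivalent by Lemma 3.1. So $y_\tau$ is tangent to $V$, and the first formula follows by counting dimensions.

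Choose $g\in\mathcal A$ with $\nabla g(x+\tau p)=p$. By (5), the function $(y,q)\mapsto|q-\nabla g(y)|^2$ belongs to $\mathfrak g$. Hence $\nabla g(y_\tau(s))=\nabla f(y(s))$ for all small $s$. Differentiating at $s=0$ gives the second formula.

(c) By Proposition 3.1(b), $D_{x+\tau p}\subset T_xL\cap V_{x+\tau p}^\perp$. By (b), a vector $q+v\in D_x\oplus V_x$ is orthogonal to $V_{x+\tau p}$ exactly when $(I+\tau S_p)v=\tau A_pq$. These vectors form a space of dimension $d$, which proves the first formula. Expanding in $\tau$ gives the second.

If $\mathrm{II}$ is the second fundamental form of $L$, then $B_pv=\mathrm{II}(v,p)=\mathrm{II}(p,v)$. A vector $v\in W_p$ belongs to $E(x,p)=E(x+\tau p,p)$. It is therefore a constant tangent field along the segment, and $\mathrm{II}(p,v)=0$. □

## 4. Attainability with positive weights

The definition of $O$ allows negative times, whereas $h$ and $k$ are positive. The next result removes this difficulty. Recurrence in $\mathbb R^{2n}$ is not enough, because $O$ may have measure zero, so we work in a quotient of $O$.

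**Proposition 4.1.** *Assume that*

$(H)$ *whenever $(y,q)\in O$ and $\dim D_y=d$, the point $y$ is equivalent to a point of $x_0+D_{x_0}$.*

*Then $y\in\mathcal L(x_0)$ for every $(y,q)\in O$. The weights can be taken of class $\mathcal C^\infty$, with $\sqrt{h/k}$ integrable.*

*Proof.* *Step 1: the quotient.* Let $\pi:O\to\bar O=O/\!\approx$ be the quotient map. We first show that it is open. Let $z\approx z'$, and compose the flows of fields $X_F$, $F\in\mathfrak g$, which span $T_{z'}O$. With small times, these compositions send $z'$ onto a neighbourhood of $z'$. They send $z$ to equivalent states close to $z$. So the saturation of an open set is open.

The symplectic form $\omega$ has constant rank on $O$, because drifts and kicks preserve it. At $(x_0,0)$ this rank is $2d$. Hence the differentials of the functions $F\in\mathfrak g$, restricted to $O$, span a space of dimension $2d$ at every point. Each point thus has a coordinate cube whose first $2d$ coordinates $F_1,\dots,F_{2d}$ belong to $\mathfrak g$, and on which every $F\in\mathfrak g$ is a function of them.

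These coordinates make $\bar O$ a connected analytic manifold. It is Hausdorff since $\mathfrak g$ separates its points. The invertible matrices $(\{F_i,F_j\})$ define a symplectic form $\bar\omega$ with $\pi^*\bar\omega=\omega|_O$.

For $\lambda=1,2$, let $Y_\lambda=X_{T+\lambda\Phi}$. These two fields are complete by coercivity, and $O$ is one of their orbits. Their flows descend to $\bar O$ and preserve the volume $|\bar\omega^d|$.

*Step 2: the sets $\{T+\lambda\Phi\le c\}\subset\bar O$ have finite volume.* Consider
$$\Sigma=\{(y,q):\ y\in x_0+D_{x_0},\ \dim D_y=d,\ q\in D_y\}.$$
For $y\in x_0+D_{x_0}$ we have $(y,y-x_0)\in O$. By Proposition 3.1(a), $\dim D_y\le d$, and $y-x_0\in D_y$ in the case of equality. Using the flows of $X_f$, $f\in\mathcal A$, we see that $\Sigma$ is a manifold of dimension $2d$ contained in $O$.

By $(H)$, Proposition 3.1(a) and Lemma 3.1(b), the set $\pi(\Sigma)$ contains every class with $\dim D_y=d$. The other classes lie in the zero set of a nonzero analytic function $\det(f_i*f_j)$, so they are negligible.

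On $\Sigma$, the form $\omega$ is the pullback of the standard form of $(x_0+D_{x_0})\times D_{x_0}$ under $(y,q)\mapsto(y,\operatorname{proj}_{D_{x_0}}q)$. This map is linear in $q$, so it is injective on the set where its Jacobian does not vanish. By coercivity, it sends $\Sigma\cap\{T+\lambda\Phi\le c\}$ to a bounded set. The claim follows from the area formula.

*Step 3: positive times suffice.* Write $z\to z'$ if $z'$ is reached from $z$ by following $Y_1,Y_2$ for nonnegative times. The involution $\iota(x,p)=(x,-p)$ reverses both flows and fixes $(x_0,0)$. So it preserves $O$, and $z\to z'$ is equivalent to $\iota z'\to\iota z$.

Let $\mathcal S$ be the interior in $O$ of the set of states that can be brought to rest, that is, to $T=0$. It is nonempty by Krener's theorem and time reversal. It is invariant under the backward flows. It is saturated for $\approx$, by Lemma 3.1(a) and the openness of $\pi$.

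Let $\mathcal W\subset\mathcal S$ be open, bounded and nonempty, and let $t>0$. By Step 2, Poincaré's recurrence theorem applies to $\pi(\mathcal W)$. So $e^{jtY_\lambda}\mathcal W$ meets $\mathcal S$ for some integer $j\ge1$. By backward invariance, $e^{tY_\lambda}\mathcal W$ meets $\mathcal S$ too. The closure of $\mathcal S$ in $O$ is therefore invariant under both flows in both directions, and equals $O$.

By Krener's theorem, every $z\in O$ can now be brought into $\mathcal S$, and then to rest. Retracing the path gives $z\to\iota z$. If $z'\to z$, it follows that $z\to\iota z\to\iota z'\to z'$. The relation $\to$ is thus symmetric on $O$, so $(x_0,0)\to z$ for every $z\in O$.

*Step 4: construction of the weights.* By Krener's and Sard's theorems, one of the countably many maps
$$\Theta(s)=e^{s_NY_{\lambda_N}}\circ\cdots\circ e^{s_1Y_{\lambda_1}}(x_0,0),\qquad s\in(0,+\infty)^N,$$
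is a submersion into $O$ at some $s^*$. Appending further flows, we may assume by Step 3 that $\Theta(s^*)$ is the prescribed state $(y,q)$.

Let $\chi_1,\dots,\chi_N\ge0$ be smooth functions of integral one, with disjoint successive supports in $(0,1)$. Solve
$$\dot z=\varepsilon Y_1(z)+\sum_js_j\chi_j(t)Y_{\lambda_j}(z),\qquad z(0)=(x_0,0).$$
Near $(s^*,0)$, the endpoint $z(1)\in O$ is a smooth function of $(s,\varepsilon)$, equal to $\Theta(s)$ when $\varepsilon=0$. The implicit function theorem gives $z(1)=(y,q)$ for some $\varepsilon>0$ and some $s$ close to $s^*$. This is system (2) on $[0,1]$, with the positive weights
$$1/k=\varepsilon+\sum_j s_j\chi_j,\qquad h=\varepsilon+\sum_j\lambda_js_j\chi_j .$$
Finally, let $\theta:[t_0,+\infty)\to[0,1)$ be a smooth increasing diffeomorphism. Then $x\circ\theta$ converges to $y$ and solves $(S)$ with the weights
$$\tilde h=(h\circ\theta)\,\dot\theta,\qquad \tilde k=(k\circ\theta)/\dot\theta .\tag{6}$$
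The function $(\tilde h/\tilde k)^{1/2}$ is bounded by a multiple of $\dot\theta$, hence integrable. □

**Proposition 4.2.** *Assume that $L$ is open in $\mathbb R^n$.*

(a) *Condition $(H)$ holds.*

(b) *There is a point $o$ such that $x-o\in D_x$ and $A_{x-o}=0$ for every $x\in L$.*

(c) *If $E(x,p)=\mathbb R^n$ for some $(x,p)\in D|_L$, then $\mathcal L(x_0)=\mathbb R^n$.*

*Proof.* By analyticity, $d$ is the largest dimension of the spaces $D_x$, and $U=\{x:\dim D_x=d\}$ is open and dense. The class $[y]$ of a point $y\in U$ lies in $U$ and is compact by coercivity. By the constant rank theorem, it is a submanifold with normal spaces $D$. We also have
$$x,y\in U,\quad x-y\in D_y\ \Longrightarrow\ x-y\in D_x .\tag{7}$$
Indeed, $(x,x-y)$ lies in the orbit of $(y,0)$, and Proposition 3.1(a) applies with $y$ in place of $x_0$.

(a) Let $y'$ be a point of $[y]$ nearest to $x_0$. Then $x_0-y'\in D_{y'}$, so $y'\in x_0+D_{x_0}$ by (7).

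(b) We adapt the classical circumcentre argument. For $y\in U$, set $\psi_y(x)=\max_{z\in[y]}|x-z|^2$. Let $x\sim x'$ in $U$, and let $z$ attain the maximum for $x$. By (7), $z=x+\nabla g(x)$ for some $g\in\mathcal A$. By Lemma 3.1(b), the point $x'+\nabla g(x')$ belongs to $[y]$ and is at distance $|x-z|$ from $x'$. Exchanging $x$ and $x'$, we see that $\psi_y$ is constant on each class in $U$.

The function $\psi_{x_0}$ is strongly convex. Let $o$ be its minimizer, and choose $y_j\in U$ tending to $o$. Since $\psi_{x_0}$ is constant on $[y_j]$, these classes shrink to $o$. Hence $\psi_{y_j}\to|\cdot-o|^2$, and this function is also constant on each class in $U$. Thus $x-o\in D_x$. The derivative of the section $x\mapsto x-o$ in a direction $q\in D_x$ is $q$, so $A_{x-o}=0$ by Proposition 3.2(a).

(c) Write $p=\nabla f(x)$, and let $\Gamma$ be the component of $[x]$ containing $x$. By Lemma 3.1, $E(y,\nabla f(y))=\mathbb R^n$ for all $y\in\Gamma$. By Proposition 3.1(b), the $\mathcal G$-orbit of each such $y$ is open. Since $\Gamma$ is connected, $\Gamma\subset L$.

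Given $z\in\mathbb R^n$, let $y$ be a nearest point of $\Gamma$. Then $(y,z-y)\in D|_L$, so $(z,z-y)\in O$. Proposition 4.1 concludes the proof. □

**Example 4.1.** Let $\Phi(x)=\frac12\langle Nx,x\rangle$ with $N$ symmetric positive definite. Then $K(x_0)$ and $D_{x_0}$ both equal $\operatorname{span}\{N^jx_0:j\geq1\}$. Restricting $\Phi$ to this space and applying Proposition 4.2(c), we obtain $\mathcal L(x_0)=K(x_0)$ in every dimension.

## 5. The problem of the critical dimension

### 5.1. A general result in dimension at most six

**Theorem 5.1.** *Let $\Phi:\mathbb R^n\to\mathbb R$ be real-analytic and coercive, and let $x_0\in\mathbb R^n$. If $\dim K(x_0)\le6$, in particular if $n\le6$, then*
$$\mathcal L(x_0)=K(x_0).$$
*Each limit is obtained with weights of class $\mathcal C^\infty$ such that $\sqrt{h/k}$ is integrable.*

*Proof.* Restricting $\Phi$ to $K(x_0)$, we may assume that $K(x_0)=\mathbb R^n$ with $1\le n\le6$. It suffices to find $(x,p)\in D|_L$ with $E(x,p)=T_xL$. Indeed, this equality then holds at nearby states, so $L$ is open by Proposition 3.1(c), and Proposition 4.2(c) applies.

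Suppose that there is no such state. Let $m=\dim V_x$, and let $e\le m-1$ be the largest dimension of the spaces $W_p$ over $D|_L$. This dimension is attained on an open set. By Proposition 3.1(c), there is a point $x\in L$ with two vectors $p,p'\in D_x$ such that $W_p$ and $W_{p'}$ are distinct and of dimension $e$. Such points form a nonempty open set $\Omega\subset L$.

*Step 1: counting dimensions.* Clearly $e\ge1$. Suppose $e=1$, and choose $q$ outside the kernels of $A_p$ and $A_{p'}$. The nonzero vectors $A_pq=-A_qp$ and $A_{p'}q=-A_qp'$ both lie in the line $W_q$. This gives $W_p=W_{p'}$, a contradiction. Hence $e\ge2$ and $m\ge3$. Also $d\ge2$, since $A$ is alternating and nonzero.

If $L$ is not open, then $d+m\le5$, so $(d,m)=(2,3)$. If $L$ is open, we remove from $\Omega$ the point $o$ of Proposition 4.2. Then $A$ is a nonzero alternating map on $D_x/\mathbb R(x-o)$, so $d\ge3$ and $(d,m)=(3,3)$.

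In both cases $m=3$ and $e=2$. At each $x\in\Omega$, the values of $A$ span a line $\mathbb Ra$, where $|a|=1$.

*Step 2: a normal form.* Fix $x\in\Omega$ and identify the plane $V_x\cap a^\perp$ isometrically with $\mathbb C$. Let $\zeta(p)$ be the component of $S_pa$ in this plane. For $p$ in a dense open subset of $D_x$, the space $W_p$ has dimension two and equals $\operatorname{span}(a,\zeta(p))$. By the definition of $\Omega$, the real-linear map $\zeta:D_x\to\mathbb C$ is onto.

The compression of $S_p$ to the plane has the form $z\mapsto\ell(p)z+\mu(p)\bar z$, where $\ell$ is real-valued and $\ell,\mu$ are real-linear in $p$. Since $S_p$ preserves $W_p$, we have $\operatorname{Im}(\mu\bar\zeta^2)=0$ on a dense set, hence on $D_x$. Use coordinates $p=(\zeta,p_0)$ with $p_0\in\ker\zeta$, and write $\mu=\mu_1\zeta+\mu_2\bar\zeta+\mu_0(p_0)$. For $\zeta=e^{i\vartheta}$ we obtain
$$\operatorname{Im}\big(\mu_1e^{-i\vartheta}+\mu_0(p_0)e^{-2i\vartheta}+\mu_2e^{-3i\vartheta}\big)=0\qquad\text{for all }\vartheta .$$
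Thus $\mu=0$.

Now fix a unit vector $p$ with $\dim W_p=2$, and write $M=M_p$, $S=S_p$. Complete $a$ to an orthonormal basis $(a,b,c)$ of $V_x$ with $b\in W_p$. Since $\mu=0$ and $B_p=0$ on $W_p$,
$$Ma=sa+\kappa b-\alpha q,\qquad Mb=\kappa a+\ell b,\qquad Mc=\ell c+\nu .\tag{8}$$
Here $s\in\mathbb R$, $\kappa\ne0$, $\nu\perp T_xL$, and $\alpha q=A_p^*a$ with $\alpha>0$ and $|q|=1$. We set $\beta=|\nu|$.

*Step 3: propagation along a line.* For small $\tau$, the normal form (8) also holds at $(x+\tau p,p)$. We claim that the second and third vectors of its basis are proportional to
$$b_\tau=(I+\tau M)(I+\tau S)b=b+2\tau Mb+\tau^2M^2b,\qquad c_\tau=c+\tau Mc .$$
Both lie in $V_{x+\tau p}$ by Proposition 3.2(b). By (8), $b_\tau$ belongs to $E(x,p)=E(x+\tau p,p)$, and $c_\tau$ is orthogonal to this space. Moreover $M^\tau b_\tau=M(I+\tau S)b$, and for $q'\in D_x$,
$$\big\langle M(I+\tau S)b,\ q'+\tau(I+\tau S)^{-1}A_pq'\big\rangle=-\langle b,A_pq'\rangle=0 .$$
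By Proposition 3.2(c), this says that $b_\tau$ is orthogonal to the range of $A_p$ at $x+\tau p$. The claim is proved.

Proposition 3.2(b) gives $M^\tau b_\tau=\frac12\dot b_\tau$ and $M^\tau c_\tau=\dot c_\tau$. The same coefficient $\ell$ appears in the last two formulas of (8), so
$$\tfrac12\frac{d}{d\tau}\ln|b_\tau|=\frac{d}{d\tau}\ln|c_\tau|,\qquad\text{whence}\qquad|b_\tau|^2=|c_\tau|^4 .$$
Divide by $(1+\tau\ell)^4$ and set $\sigma=\tau/(1+\tau\ell)$. By (8), this identity becomes
$$(1+\kappa^2\sigma^2)^2+\kappa^2\sigma^2\big(2+(s-\ell)\sigma\big)^2+\kappa^2\alpha^2\sigma^4=(1+\beta^2\sigma^2)^2 .$$
Comparing coefficients, we find
$$\beta^2=3\kappa^2,\qquad s=\ell,\qquad\alpha^2=8\kappa^2 .\tag{9}$$
In particular $\nu\neq0$. Hence $L$ is not open, and $d=2$.

*Step 4: two computations of a curvature.* Since $d=2$, the pair $(p,q)$ is an orthonormal basis of $D_x$, and $\alpha=|A_pq|$ does not depend on $p$. By (9), $\beta=\sqrt{3/8}\,\alpha$ and $r=\beta^{-1/2}$ are smooth positive functions on $\Omega$. The last formula of (8), at the point $x+\tau p$, gives
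$$\beta(x+\tau p)=\frac{|c_\tau\wedge\dot c_\tau|}{|c_\tau|^2}=\frac{\beta(x)}{|c_\tau|^2}.$$
Thus $r(x+\tau p)=r(x)\sqrt{(1+\tau\ell)^2+\tau^2\beta(x)^2}$, and
$$\frac{d^2}{d\tau^2}\Big|_{\tau=0}r(x+\tau p)=r(x)^{-3}.\tag{10}$$
By density, (10) holds for every unit vector $p\in D_x$.

Choose $f_1,f_2\in\mathcal A$ with independent gradients at $x$. On a small coordinate cube in $\Omega$, the map $(f_1,f_2)$ is a submersion onto an open set $\mathcal B\subset\mathbb R^2$, with connected fibres tangent to $V$. The matrix $(f_i*f_j)$ is constant on the fibres. Its inverse defines a metric $\gamma$ on $\mathcal B$ for which the submersion is Riemannian.

Since $L$ contains a segment in every direction of $D$, its second fundamental form vanishes on $D\times D$. By the Gauss equation, the planes $D_x$ have zero sectional curvature in $L$. O'Neill's formula [14] states that the curvature of the base exceeds that of the horizontal plane by $3|A_pq|^2$. The curvature of $\gamma$ is therefore
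$$R=3\alpha^2=8r^{-4}.$$
In particular $r$ is a function on $\mathcal B$. Horizontal geodesics project to geodesics, so (10) reads $\operatorname{Hess}r=r^{-3}\gamma$. The Ricci identity $\operatorname{div}\operatorname{Hess}r=d(\operatorname{tr}\operatorname{Hess}r)+R\,dr$ now gives
$$R\,dr=-d(r^{-3})=3r^{-4}\,dr .$$
Together with $R=8r^{-4}$, this forces $dr=0$ on $\mathcal B$, which contradicts $\operatorname{Hess}r=r^{-3}\gamma$. □

**Remark 5.1.** Coercivity cannot simply be dropped, since for a linear potential the trajectories stay on a half-line. On the other hand, true averages suffice to *visit* every point of $K(x_0)$ in Theorem 5.1. Indeed, if in (6) we let $\theta$ solve $\dot\theta=k(\theta)/(1+\int_0^\theta h)$, then $\tilde k(t)=1+\int_{t_0}^t\tilde h$, and $\theta$ reaches $1$ in finite time.

**Corollary 5.1.** *Under the hypotheses of Theorem 5.1, the limits obtained with $hk$ nondecreasing contain a nonempty open subset of $K(x_0)$.*

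*Proof.* Restrict $\Phi$ to $K(x_0)$. The preceding proof shows that $L$ is open. The positive dilations of $p$ fix $(x_0,0)$ and conjugate drifts to drifts and kicks to kicks. So the field $J=(0,p)$ is tangent to $O$. Its bracket with $Y_1$ is $\pm(X_T-X_\Phi)$, so $Y_1$ and $Y_1-J$ generate the tangent spaces of $O$.

By Krener's theorem, the solutions of $\ddot x+\rho(t)\dot x+\nabla\Phi(x)=0$ issued from $(x_0,0)$, with $\rho\in\{0,1\}$ piecewise constant, visit a nonempty open subset of $D|_L$. Its projection to $L$ is open. These solutions satisfy $(S)$ with $h=k=\exp\int_{t_0}^t \rho$. A change of time as in (6) turns each visited point into a limit and keeps $hk$ nondecreasing. □

### 5.2. A counterexample in dimension seven

The relations (9) leave room for an example with $d=m=3$ and one normal direction. Section 2 provides it. We keep the notation of that section and write $w=(w_1,w_2,w_3)$.

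**Theorem 5.2.** *For $\varepsilon>0$ small enough, the polynomial*
$$\Phi(x)=\tfrac12|x|^2+|x|^6+\varepsilon\,w_1(x)\,w_2(x)$$
*is strongly convex on $\mathbb R^7$. For every $x_0$ in an open dense subset of the cone $C$,*
$$\mathcal L(x_0)=C\qquad\text{and}\qquad K(x_0)=\mathbb R^7 .$$

*Proof.* The Hessian of $|x|^6$ is at least $6|x|^4I$, and $w_1w_2$ is homogeneous of degree six. This gives strong convexity for small $\varepsilon$.

For $x\in C^*$, the orbit of $(x,0)$ lies in $Z$, so $D_x\subset\Delta_x$. We first show that $U=\{x\in C^*:D_x=\Delta_x\}$ is nonempty. Let $P=|x|^6+\varepsilon w_1w_2$. The space $\mathcal A$ contains
$$\Phi,\qquad f=\tfrac1{10}(\Phi*\Phi-2\Phi)=P+\tfrac1{10}P*P,\qquad f*f,$$
whose terms of lowest degree are $\frac12|x|^2$, $P$ and $P*P$. On $C$ we have $|w|^2=\frac4{27}|x|^6$, and (3) gives $w_i*w_j=\frac43|x|^4\delta_{ij}$. Hence $w$ is a submersion on $C^*$, and there
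$$P*P=36|x|^{10}+72\varepsilon|x|^4w_1w_2+\tfrac43\varepsilon^2|x|^4(w_1^2+w_2^2).$$
The functions $|w|^2$, $w_1w_2$ and $w_1^2+w_2^2$ have independent differentials on a dense subset of $\mathbb R^3$. So the three terms of lowest degree have independent gradients at some $x\in C^*$, and $\delta x\in U$ for small $\delta>0$. Since $C^*$ is a connected analytic manifold, $U$ is open and dense in it.

Next, every $x\in C^*$ has the following two properties:

(i) $w(\Delta_x)=\mathbb R^3$;

(ii) the spaces $\Delta_y$, for $y\in\Delta_x\setminus\{0\}$, span a space of dimension at least six.

The maps $(u,v)\mapsto\lambda(gu\bar g,gvg')$, with $\lambda>0$ and $|g|=|g'|=1$, act transitively on $C^*$. They preserve $\Delta$ and transform $w$ by a similarity. It is therefore enough to check (i) and (ii) at $x=(\mathbf i,\sqrt2)$, where $\Delta_x=\{(u,-\sqrt2\,\mathbf iu):u\in\operatorname{Im}\mathbb H\}$.

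Let $y=(u,-\sqrt2\,\mathbf iu)$. If $u=\mathbf ie^{\vartheta\mathbf n}$, where $\mathbf n$ is a unit imaginary quaternion orthogonal to $\mathbf i$, then $w(y)=2\,\mathbf ie^{3\vartheta\mathbf n}$. This gives (i) by homogeneity. Moreover $\Delta_y$ contains $(\mathbf j,\sqrt2\,u^{-1}\mathbf ku)$, and $u^{-1}\mathbf ku$ runs over the unit sphere of $\operatorname{Im}\mathbb H$. So the span in (ii) contains $\Delta_x\oplus(\{0\}\times\operatorname{Im}\mathbb H)$.

Let $x\in U$. Then $x+D_x=\Delta_x$, and $U\cap\Delta_x$ is dense in $\Delta_x$ by analyticity. By (ii) and Proposition 3.1(b), the $\mathcal G$-orbit of $x$ has dimension six, so it is open in $C^*$.

The unit quaternions act isometrically by $g\cdot(u,v)=(gu\bar g,gv)$. This action preserves $w$ and $\Phi$, hence every function of $\mathcal A$ and the set $U$. Its orbits in $C$ are the fibres of $w|_C$: indeed $|w|$ determines $|v|$, and $u=w/|v|^2$ once $v$ is made real and positive.

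Now fix $x_0\in U$. The points $g\cdot x_0$ form a connected subset of $U$, so they all belong to $L$. By (i), every $z\in C$ has the form $g\cdot y$ with $y\in x_0+D_{x_0}$. Then $z\sim y$, which proves $(H)$. Also $z\in g\cdot x_0+D_{g\cdot x_0}$, so $z$ is the position of a state of $O$. Proposition 4.1 and (4) give $\mathcal L(x_0)=C$. Since $C$ affinely spans $\mathbb R^7$, inclusion (1) gives $K(x_0)=\mathbb R^7$. □

Adding $\frac12|x'|^2$ in further variables and starting from $x'=0$ shows that equality in (1) can fail in every dimension $n\ge7$. The initial points of Theorem 5.2 form a negligible set. We do not decide whether this is unavoidable in dimension seven. The last example shows that it is not in dimension eight.

**Example 5.1.** Identify $\mathbb R^8$ with the complex $2\times2$ matrices under the Frobenius norm. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, let $\eta_j(X)=\operatorname{tr}(X^*\sigma_jX)$, and set
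$$\Phi(X)=|X|^2+|X|^6+\varepsilon(\eta_1+\eta_2^2+\eta_3^3).$$
This polynomial is strongly convex for small $\varepsilon>0$. Assume that $\eta_2(X_0)\,\eta_3(X_0)\det X_0\ne0$, which holds for almost every $X_0$.

Since $\nabla\eta_j=2\sigma_jX$, we have $\nabla\Phi(X)=G(X)X$ with $G(X)$ Hermitian. Consider the closure of
$$\{(X,NX):\ N=N^*,\ \det X\in\mathbb R\det X_0\}.$$
It is invariant under kicks. It is also invariant under drifts, because $\det(I+\tau N)$ is real and $N(I+\tau N)^{-1}$ is Hermitian whenever it exists. Hence
$$\mathcal L(X_0)\subset\{X:\ \operatorname{Im}(\det X/\det X_0)=0\},$$
which is isometric to the Simons cone $\{|u|=|v|\}\subset\mathbb R^4\times\mathbb R^4$.

On the other hand, $K(X_0)$ contains the limit $0$ of the steepest descent trajectory. So it is a linear space, invariant under each homogeneous component of $\nabla\Phi$. As $\eta_2$ and $\eta_3$ do not vanish identically on it, it is invariant under left multiplication by $\sigma_1,\sigma_2,\sigma_3$. These generate all complex $2\times2$ matrices as a real algebra, and $X_0$ is invertible. Therefore $K(X_0)=\mathbb R^8$.
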